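\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\s}[1]{\mathbf{#1}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Hm}{\mathrm{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\pt}{[\mathrm{pt}]}
\newcommand{\ve}{\varepsilon}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\ol}[1]{\overline{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Discrete-Time Geometric Minimax Principle and\\ Variational Solutions of Hamilton--Jacobi Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
If the controls of an $n$-step system range over a closed manifold $U$, then every nonzero homology class of $U^n$ selects a critical value of the cost. We study these values as the time step tends to zero, for smooth discretizations of a free-endpoint problem on a closed state manifold. We consider products of classes $\alpha$ of $U$ that satisfy an Isaacs-type condition, which is automatic when $\alpha$ spans the mod $2$ homology in its degree. The critical value then lies within $O(n^{-1/2})$ of the variational solution, in the sense of Chaperon, Sikorav and Viterbo, of a Hamilton--Jacobi equation. The Hamiltonian of this equation is the minimax of the control Hamiltonian over the class $\alpha$. The value is approached by approximately critical controls that obey an averaged form of Pontryagin's principle, with this minimax in place of the maximum. When all mod $2$ Betti numbers of $U$ are at most one, we obtain a large deviation formula for the whole homological spectrum of the cost. Conversely, the variational solution for any smooth autonomous Hamiltonian with the usual linear growth bounds and smooth terminal data arises as such a limit.
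\end{abstract}

\section{Introduction}

The Pontryagin maximum principle \cite{pontryagin} loses its maximization condition when time is made discrete, unless the problem is convex. For minimizers of a smooth free-endpoint problem the condition returns in approximate form as the step tends to zero \cite[Section 6.4]{mordukhovich}. Kipka and Gupta \cite{kipka-gupta} developed the discrete-time theory for systems whose states and controls both lie in manifolds. Their basic theorem yields a costate and a stationarity condition for every \emph{critical} or \emph{$\Delta$-critical} control, minimizing or not.

These two features of \cite{kipka-gupta} together raise a question. If the control manifold $U$ is closed, the cost $J_n$ of an $n$-step problem is a function on the closed manifold $U^n$. Each nonzero homology class of $U^n$ selects a critical value of $J_n$, and the optimal value is only one of them. \emph{What do the other critical values become as the step tends to zero, and what takes the place of Pontryagin's maximum along the corresponding controls?}

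The answer involves an object from symplectic topology. A Hamilton--Jacobi equation has, besides its viscosity solution, a \emph{variational solution} obtained by minimax from a generating function \cite{chaperon91,sikorav,viterbo92,cardin-viterbo}. The two agree for Hamiltonians that are convex in the momentum, and in general they differ. Viscosity solutions are values of differential games played with nonanticipating strategies \cite{evans-souganidis}. We show that variational solutions are limits of critical values of open-loop costs.

Several lines of earlier work are close to ours. Morse theory has been applied to control problems in \cite{agrachev-vakhrameev,agl}, where the critical points of interest have finite index; here the degree of the homology class grows in proportion to $n$. Chaperon's formula \cite{chaperon91} and the iterated schemes of Wei \cite{wei} and Roos \cite{roos} start from a given Hamiltonian and take a minimax over phase space variables. Here the minimax is over controls alone, and the Hamiltonian has to be identified. Bertelson and Gromov \cite{bertelson-gromov} introduced the homological entropy of translation averages on $U^n$; see \cite{lopes-sebastiani} for an exposition and an explicit computation on spheres. Our costs are not of that form, since the state couples all the controls. We know of no earlier result that identifies the limits studied below.

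\subsection{Organization and Contributions}

Throughout, the data are smooth, the state and control manifolds are closed, and the endpoint is free. To a homology class $\alpha$ of $U$ we attach the Hamiltonian $H_\alpha(q,p)$, the minimax over $\alpha$ of the control Hamiltonian $H(q,p,\cdot)$. Our results concern \emph{saddle classes} (Definition \ref{defn:saddle}). If $U$ is a sphere, a projective space or $SO(3)$, every nonzero class is a saddle class, whatever the dynamics and cost.

In Section \ref{sec:values} we prove Theorem \ref{thm:main}: the critical value selected by a product of saddle classes is within $O(n^{-1/2})$ of the variational solution for the corresponding Hamiltonian. In Section \ref{sec:principle} we prove a minimax principle, Theorem \ref{thm:principle}. It provides $O(n^{-1/4})$-critical controls with nearly this cost, along which $H$ is close to $H_\alpha$ on average. In the limit they give a relaxed extremal that satisfies $H=H_\alpha$ exactly.

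Section \ref{sec:applications} contains applications. When all mod $2$ Betti numbers of $U$ are at most one, we compute the exponential growth rate of the homological spectrum of $J_n$ by cost and degree. We also prove a converse to Theorem \ref{thm:main} for smooth autonomous Hamiltonians of linear growth. Two closing examples show that the limit need not be the viscosity solution, and that the saddle condition cannot be dropped.

\subsection{Definitions, Notations, and Standing Assumptions}

\textbf{Standing Assumptions:} \emph{$Q$ and $U$ are closed smooth manifolds, $Q$ is connected, $U$ has dimension $m$ and a Riemannian metric, and $T>0$. The maps $f:Q\times U\to TQ$, with $f(q,u)\in T_qQ$, $L:Q\times U\to\R$ and $\ell:Q\to\R$ are smooth. The map $F:[0,T]\times Q\times U\to Q$ is smooth, with $F(0,q,u)=q$ and $\partial_hF(0,q,u)=f(q,u)$.}

An example is the scheme $F(h,q,u)=\exp_q(hf(q,u))$ considered in \cite{kipka-gupta}. Fix $q_0\in Q$ and put $h=T/n$. A control sequence $\s u=(u_i)_{i=0}^{n-1}\in U^n$ has states and cost
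\[
 q_{i+1}=F(h,q_i,u_i),\qquad J_n(\s u)=\ell(q_n)+h\sum_{i=0}^{n-1}L(q_i,u_i),
\]
and costates
\[
 p_n=d\ell(q_n),\qquad p_i=h\,d_qL(q_i,u_i)+D_qF(h,q_i,u_i)^*p_{i+1}.
\]
The control Hamiltonian is $H(q,p,u)=\langle p,f(q,u)\rangle+L(q,u)$. These signs are opposite to those of \cite{kipka-gupta}, so Pontryagin's maximum appears here as a minimum.

We give $U^n$ the metric $\|\s v\|^2=h\sum|v_i|^2$. For smooth $J_n$, a control is \emph{$\Delta$-critical} in the sense of \cite{kipka-gupta} when $\|\nabla J_n(\s u)\|\le\Delta$. The costates are bounded uniformly in $n$ and $\s u$, and
\begin{equation}\label{eq:gradient}
 d_{u_i}J_n=h\,d_uL(q_i,u_i)+D_uF(h,q_i,u_i)^*p_{i+1}=h\big(d_uH(q_i,p_i,u_i)+O(h)\big).
\end{equation}

\subsubsection{Minimax Values}

Homology is singular with coefficients in $\Z_2$, and classes are homogeneous. For a closed manifold $W$, a nonzero $\gamma\in\Hm_*(W)$ and a continuous $G:W\to\R$, let $c(\gamma,G)$ be the infimum, over cycles representing $\gamma$, of the maximum of $G$ on the support of the cycle. If $G$ is smooth, this is a critical value.

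We also need a version with auxiliary variables. Let $B$ be a nondegenerate quadratic form of index $\nu$ on a Euclidean space $E$. We call $G:E\times W\to\R$ \emph{quadratic at infinity} if $G-B$ is bounded and Lipschitz. Let $E^-=\{B\le-b\}$ and let $\beta$ generate $\Hm_\nu(E,E^-)$. Define $c(\gamma,G)$ as before, using relative cycles in the class $\beta\times\gamma$ of $(E\times W,E^-\times W)$. The result is independent of $b$ for large $b$. When $W$ is a point we write $c(G)$. We use three standard properties; see \cite{viterbo92,theret} and \cite[Appendix B]{roos}.
\begin{enumerate}[(M1)]
\item $|c(\gamma,G)-c(\gamma,G')|\le\sup|G-G'|$. For functions on $W$, $c(\gamma,\phi\circ G)=\phi(c(\gamma,G))$ whenever $\phi$ is continuous and nondecreasing.
\item $c(\gamma,G)=\max\{-c(\gamma',-G):\gamma\cdot\gamma'=1\}$, where the dot is the intersection number. In particular, $c(-G)=-c(G)$.
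\item $c(\gamma,G)$ is unchanged by linear changes of variables in $E$, and by adding a nondegenerate quadratic form in new variables.
\end{enumerate}
Property (M2) is Poincar\'e--Lefschetz duality between sublevel and superlevel sets.

\begin{definition}\label{defn:saddle}
For nonzero $\alpha\in\Hm_k(U)$ put $H_\alpha(q,p)=c(\alpha,H(q,p,\cdot))$. We call $\alpha$ a \emph{saddle class} if there is one class $\alpha'\in\Hm_{m-k}(U)$, with $\alpha\cdot\alpha'=1$, such that
\[
 H_\alpha(q,p)=-c(\alpha',-H(q,p,\cdot))\qquad\text{for all }(q,p)\in T^*Q.
\]
\end{definition}

If $\dim\Hm_k(U)=1$, there is only one candidate for $\alpha'$, so $\alpha$ is a saddle class by (M2). For connected $U$ we have $H_{\pt}=\min_uH$ and $H_{[U]}=\max_uH$. If $U=\mathbb{RP}^m$ and $H(q,p,\cdot)$ is the Rayleigh quotient of a symmetric matrix, then $H_{[\mathbb{RP}^k]}$ is the $(k+1)$st smallest eigenvalue of that matrix.

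\subsubsection{Variational Solutions}

Embed $Q$ in $\R^D$ and identify $T^*Q$ with $TQ$. Let $P_q$ be the orthogonal projection onto $T_qQ$, and let $\pi$ be the nearest point projection of a tubular neighborhood onto $Q$. Let $\chi:\R^D\to[0,1]$ be smooth, compactly supported in that neighborhood, and equal to $1$ near $Q$. Put
\[
 \wh\ell(x)=\chi(x)\ell(\pi x),\qquad \wh f(x,u)=\chi(x)f(\pi x,u),\qquad \wh L(x,u)=\chi(x)L(\pi x,u).
\]
For $K:[0,T]\times T^*Q\to\R$ put $K^e(t,x,\xi)=\chi(x)K(t,\pi x,P_{\pi x}\xi)$.

\begin{definition}
The Hamiltonian $K$ is \emph{admissible} with constant $C_0$ if it is measurable in $t$, locally Lipschitz in $(q,p)$, and
\[
 |K^e|\le C_0(1+|\xi|),\qquad|\partial_xK^e|\le C_0(1+|\xi|),\qquad|\partial_\xi K^e|\le C_0.
\]
\end{definition}

The functions $H(\cdot,\cdot,u)$ are admissible with a common constant. By (M1), so are all the $H_\alpha$.

We recall the variational solution of
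\begin{equation}\label{eq:hj}
 \partial_tV+K(t,q,\partial_qV)=0,\qquad V(T,\cdot)=\ell,
\end{equation}
following \cite[Section 2.1]{cardin-viterbo}. Suppose first that $K$ is smooth and admissible. A \emph{characteristic} is a solution of $\dot q=\partial_pK$, $\dot p=-\partial_qK$ with $p(T)=d\ell(q(T))$. Its \emph{action} is $\ell(q(T))+\int_0^T(K-\langle p,\dot q\rangle)\,dt$. The initial points of the characteristics form a compact Lagrangian submanifold $\Lambda\subset T^*Q$.

By Sikorav's theorem \cite{sikorav}, $\Lambda$ has a generating function $S:Q\times E\to\R$ that is quadratic at infinity. This means that $0$ is a regular value of the fibre derivative $\partial_zS$ and that $\Lambda=\{(q,\partial_qS):\partial_zS=0\}$. We normalize $S$ so that its values at fibre-critical points are the actions. By the uniqueness theorem of Viterbo and Th\'eret \cite{viterbo92,theret},
\[
 V[K](q)=c(S(q,\cdot))
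\]
does not depend on the choice of $S$. This is the variational solution of \eqref{eq:hj} at time $0$.

For general admissible $K$ one sets $V[K]=\lim V[K_l]$, where the $K_l$ are smooth, admissible with a common constant, and satisfy
\begin{equation}\label{eq:approx}
 \int_0^T\max_{|p|\le R}|K_l-K|\,dt\to0\qquad\text{for every }R.
\end{equation}
Such $K_l$, with a constant controlled by $C_0$, are obtained by mollifying $K^e$ and restricting to $TQ$. The proof of Lemma \ref{lem:formula} shows that the limit exists and is independent of the sequence.

\section{Critical Values of the Discrete-Time Cost}\label{sec:values}

Given nonzero classes $\alpha_0,\dots,\alpha_{n-1}\in\Hm_*(U)$, write $\ba=\alpha_0\times\dots\times\alpha_{n-1}\in\Hm_*(U^n)$ and
\[
 K_{\ba}(t,q,p)=H_{\alpha_i}(q,p)\qquad(ih\le t<(i+1)h).
\]
If the $\alpha_i$ are saddle classes, write $\ba'=\alpha'_0\times\dots\times\alpha'_{n-1}$, so that $\ba\cdot\ba'=1$.

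\begin{theorem}\label{thm:main}
Under the standing assumptions there is a constant $C$ such that, for all $n$, all $q_0$ and all saddle classes $\alpha_0,\dots,\alpha_{n-1}$,
\begin{equation}\label{eq:main}
 \big|c(\ba,J_n)-V[K_{\ba}](q_0)\big|\le Cn^{-1/2}.
\end{equation}
Moreover, $c(\gamma,J_n)\ge V[K_{\ba}](q_0)-Cn^{-1/2}$ for every $\gamma\in\Hm_*(U^n)$ with $\gamma\cdot\ba'=1$. In particular, for a saddle class $\alpha$, the critical values $c(\alpha\times\dots\times\alpha,J_n)$ converge to $V[H_\alpha](q_0)$ uniformly in $q_0$.
\end{theorem}

The proof groups the steps into about $\sqrt n$ blocks and gives each block one state and one multiplier. The controls then decouple, and the main task is to take the minimax over each control separately.

\subsection{Decoupling the Controls}

The first lemma is an analogue, for minimax values, of the Shapley--Folkman estimate of the duality gap \cite{aubin-ekeland}. The error depends on the number of coupling variables and not on $n$. The idea of deforming one coordinate at a time goes back at least to Bangert \cite{bangert}, and is used in symplectic homogenization \cite{viterbo-hom}.

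\begin{lemma}\label{lem:decouple}
Let $S:E\to\R$ be quadratic at infinity. Let $g_i:E\times U\to\R$ be bounded and Lipschitz, and suppose that each $g_i(z,\cdot)$ has oscillation at most $\omega$. Put $\ol g_i(z)=c(\alpha_i,g_i(z,\cdot))$ and
\[
 G(z,\s u)=S(z)+\sum_{i=0}^{n-1}g_i(z,u_i),\qquad\ol G(z)=S(z)+\sum_{i=0}^{n-1}\ol g_i(z).
\]
Then $c(\ba,G)\le c(\ol G)+\omega\dim E$. If also $\ol g_i(z)=-c(\alpha_i',-g_i(z,\cdot))$ for all $i$ and $z$, then $c(\gamma,G)\ge c(\ol G)-\omega\dim E$ whenever $\gamma\cdot\ba'=1$.
\end{lemma}

\begin{proof}
Fix $\ve>0$ and a cycle $a_i$ representing $\alpha_i$. For each $z\in E$ choose a chain $w_i(z)$ in $U$ such that the cycle $a_i+\partial w_i(z)$ is supported in $\{g_i(z,\cdot)\le\ol g_i(z)+\ve\}$. Extend $w_i$ linearly to the singular chains of $E$, by zero on simplices of positive dimension. Let $\phi_i^0$ send every point of $E$ to $a_i$, and every simplex of positive dimension to zero. Then $\phi^0_i$ and
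\[
 \phi_i=\phi_i^0+\partial w_i+w_i\partial
\]
are chain homotopic chain maps, and $\phi_i(z)=a_i+\partial w_i(z)$ on points.

For a singular $k$-simplex $\sigma$, let $\sigma[j,j']$ be its face with vertices $j,\dots,j'$, and put
\[
 \Phi(\sigma)=\sum_{0\le j_0\le\dots\le j_n=k}\sigma[0,j_0]\times\phi_0(\sigma[j_0,j_1])\times\dots\times\phi_{n-1}(\sigma[j_{n-1},j_n]).
\]
This is the iterated Alexander--Whitney diagonal, followed by $\mathrm{id}\otimes\phi_0\otimes\dots\otimes\phi_{n-1}$ and the cross product. It is therefore a chain map. Replacing the $\phi_i$ by the $\phi_i^0$ one after another gives a chain homotopy from $\Phi$ to $\sigma\mapsto\sigma\times a_0\times\dots\times a_{n-1}$. In both $\Phi$ and the homotopy, the first factor is always a face of $\sigma$, so chains in $E^-$ go to chains in $E^-\times U^n$. Hence $\Phi$ takes a relative cycle in the class $\beta$ to one in the class $\beta\times\ba$.

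Choose such a cycle $Z$ with $\ol G\le c(\ol G)+\ve$ on its support. Subdivide it until every $g_i(\cdot,u)$, and hence every $\ol g_i$, varies by at most $\ve$ on each simplex. Let $\sigma$ be a simplex of $Z$, and let $(z,\s u)$ lie in the support of one term of $\Phi(\sigma)$. The dimensions of the faces in this term add up to $\nu\le\dim E$. So for all but at most $\dim E$ indices $i$, the face $\sigma[j_i,j_{i+1}]$ is a vertex of $\sigma$, and then $g_i(z,u_i)\le\ol g_i(z)+3\ve$. For the remaining indices, $g_i(z,u_i)\le\ol g_i(z)+\omega$. Thus
\[
 G\le c(\ol G)+\omega\dim E+(3n+1)\ve
\]
on the support of $\Phi(Z)$, which proves the first assertion.

For the second, apply the first to $-G$ and $\ba'$, and use (M2) twice:
\[
 c(\gamma,G)\ge-c(\ba',-G)\ge-c(-\ol G)-\omega\dim E=c(\ol G)-\omega\dim E.\qedhere
\]
\end{proof}

\subsection{A Finite-Dimensional Formula for the Variational Solution}

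The next lemma is a mean value form of a familiar deformation argument, related to Struwe's monotonicity trick \cite{struwe}.

\begin{lemma}\label{lem:mean}
Let $G_s:E\times W\to\R$, $0\le s\le1$, be a smooth family. Suppose that $G_s-B$ and its gradient are uniformly bounded, and that $|\partial_sG_s|\le C(1+|z|)$, where $z$ is the variable in $E$. Put $c_s=c(\gamma,G_s)$. Then there are $s$ and a critical point of $G_s$ at which
\[
 G_s=(1-s)c_0+sc_1,\qquad\partial_sG_s\ge c_1-c_0.
\]
The same statement holds with the inequality reversed.
\end{lemma}

\begin{proof}
Subtracting an affine function of $s$, we may assume that $c_0=c_1=0$. Suppose that there is no such point. Since $|\nabla G_s|$ grows linearly in $|z|$, the function $\partial_sG_s-\lambda|\nabla G_s|^2$ is at most $-1$ outside a fixed compact set, for all $\lambda\ge1$. By compactness there are $\lambda\ge1$ and $\eta>0$ with
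\[
 \partial_sG_s-\lambda|\nabla G_s|^2\le-2\eta\qquad\text{wherever }|G_s|\le\eta.
\]
The left side is the derivative of $G_s$ along the time-dependent vector field $-\lambda\nabla G_s$, whose flow exists for $0\le s\le1$. So this flow carries $\{G_0\le\eta\}$ into $\{G_1\le-\eta\}$. The same derivative is bounded above everywhere, so a point where $B$ is very negative remains such a point. The flow therefore preserves the class $\beta\times\gamma$, and we obtain $c_1\le-\eta$, a contradiction. For the last statement replace $s$ by $1-s$.
\end{proof}

For $R>0$ put $\rho(\xi)=\varrho(|\xi|)\xi/|\xi|$, where $\varrho$ is smooth, $0\le\varrho'\le1$, $\varrho(r)=r$ for $r\le R$, and $\varrho$ is constant for $r\ge R+1$. If $K$ is admissible, then
\[
 \wh K(t,x,\xi)=K^e(t,x,\rho(\xi))
\]
is bounded and Lipschitz in $(x,\xi)$. Let $\cP$ be a partition of $[0,T]$ into consecutive intervals $I_0,\dots,I_{M-1}$. On the space $E$ of sequences $(\bxi,\s v)=(\xi_j,v_j)_{j=0}^{M-1}\in\R^{2DM}$ define
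\[
 A_\cP[K](\bxi,\s v)=\wh\ell(x_M)-\sum_j\langle\xi_j,v_j\rangle+\sum_j\int_{I_j}\wh K(t,x_j,\xi_j)\,dt,\qquad x_j=q_0+\sum_{l<j}v_l.
\]
This function is quadratic at infinity, with $B=-\sum\langle\xi_j,v_j\rangle$. The following lemma is a quantitative version of Chaperon's broken geodesics \cite{chaperon84}. The passage from $\R^D$ to $Q$ is as in \cite{brunella}.

\begin{lemma}\label{lem:formula}
For each $C_0$ and each sufficiently large $R$ there is a constant $C$ such that
\[
 \big|c(A_\cP[K])-V[K](q_0)\big|\le C\delta
\]
for all $q_0$, all partitions $\cP$ of mesh at most $\delta$, and all $K$ admissible with constant $C_0$.
\end{lemma}

\begin{proof}
Assume first that $K$ is smooth. Let $C_1$ be a Lipschitz constant of $\wh K$ in $(x,\xi)$ that depends only on $C_0$ and $R$.

\emph{Step 1: refining the partition.} Let $\cP'$ refine $\cP$, and index its intervals by $i$. Let $a(i)$ be the first index whose interval lies in the same interval of $\cP$ as the $i$th. Define $A^s$ like $A_{\cP'}[K]$, but in the $i$th integral evaluate $\wh K$ at
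\[
 (1-s)(x_i,\xi_i)+s(x_{a(i)},\xi_{a(i)}).
\]
Then $A^0=A_{\cP'}[K]$. Over each interval of $\cP$, with first index $a$, we have
\[
 \sum_i\langle\xi_i,v_i\rangle=\Big\langle\xi_a,\sum_iv_i\Big\rangle+\sum_{i\ne a}\langle\xi_i-\xi_a,v_i\rangle.
\]
So after a linear change of variables, $A^1$ is $A_\cP[K]$ plus a nondegenerate quadratic form in new variables. By (M3), $c(A^1)=c(A_\cP[K])$.

Consider a critical point of $A^s$, using $x_1,x_2,\dots$ and the $\xi_i$ as variables. Differentiation in the $\xi_i$ shows that the sum of the $|v_i|$ over an interval of $\cP$ is at most $C_1\delta$. For $i\ne a(i)$, differentiation in $x_i$ shows that $|\xi_i-\xi_{i-1}|$ is at most $C_1$ times the length of the $i$th interval. Hence $|x_i-x_{a(i)}|$ and $|\xi_i-\xi_{a(i)}|$ are at most $C_1\delta$, and $|\partial_sA^s|\le2C_1^2T\delta$ at this point. Lemma \ref{lem:mean} gives
\begin{equation}\label{eq:refine}
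 \big|c(A_{\cP'}[K])-c(A_\cP[K])\big|\le2C_1^2T\delta.
\end{equation}

\emph{Step 2: fine partitions.} The second derivatives of $\wh K$ are bounded. So on a short interval $[\tau,\tau']$, Hamilton's equations for $\wh K$ have a unique solution with $x(\tau)=x$ and $\xi(\tau')=\xi$. Put
\[
 \Phi(x,\xi)=\int_\tau^{\tau'}\big(\wh K(t,x(t),\xi(t))+\langle\xi-\xi(t),\dot x(t)\rangle\big)\,dt.
\]
Then $\partial_\xi\Phi=x(\tau')-x$ and $\partial_x\Phi=\xi(\tau)-\xi$, and $\Phi$ differs from $\int_\tau^{\tau'}\wh K(t,x,\xi)\,dt$ by $O((\tau'-\tau)^2)$, uniformly in $(x,\xi)$.

For fine $\cP'$, replace the integrals in $A_{\cP'}[K]$ by these functions $\Phi$, and let the initial point vary in $\R^D$. Call the result $S$. It is Chaperon's generating function for the Lagrangian $\wh\Lambda$ of initial points of characteristics of $(\wh K,\wh\ell)$, and its fibre-critical values are the actions. As the mesh of $\cP'$ tends to zero, $\sup|S(q_0,\cdot)-A_{\cP'}[K]|\to0$.

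We claim that $S$, restricted to initial points in $Q$, is a normalized generating function for $\Lambda$. Since $|\partial_x\wh K|\le C_0(1+|\xi|)$, Gronwall's inequality keeps all characteristics in $\{|\xi|<R\}$, provided that
\begin{equation}\label{eq:R}
 R\ge(2+\sup|d\wh\ell|)\,e^{C_0T}.
\end{equation}
On $Y=Q\times\{|\xi|<R\}$ we have $\partial_\xi\wh K\in T_xQ$, so the Hamiltonian vector field is tangent to $Y$. The map $(x,\xi)\mapsto(x,P_x\xi)$ from $Y$ to $T^*Q$ pulls $K$ back to $\wh K|_Y$, and $p\,dq$ back to $\xi\,dx|_Y$. It therefore sends the characteristics of $(\wh K,\wh\ell)$ that lie in $Y$ bijectively to those of $(K,\ell)$, and it preserves actions. Finally, the graph of $d\wh\ell$ is transverse to $Y$, and transporting by the flow shows that $\wh\Lambda$ is too. This is the condition for $0$ to remain a regular value of the fibre derivative after restriction, and the claim follows.

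Thus $c(S(q_0,\cdot))=V[K](q_0)$, and $c(A_{\cP'}[K])\to V[K](q_0)$ by (M1). Together with \eqref{eq:refine}, this proves the lemma for smooth $K$.

\emph{Step 3: general $K$.} Take $K_l$ as in \eqref{eq:approx}, and take $R$ large enough for their common constant. For fixed $\cP$, the functions $A_\cP[K_l]$ converge uniformly to $A_\cP[K]$. Hence
\[
 \limsup_l\big|V[K_l](q_0)-c(A_\cP[K])\big|\le C\delta
\]
for every $\cP$. So $V[K_l](q_0)$ converges and its limit satisfies the asserted estimate. Interlacing two such sequences shows that the limit does not depend on the sequence.
\end{proof}

\subsection{Exact Penalization of the Dynamics}

Divide $\{0,\dots,n-1\}$ into consecutive blocks $N_0,\dots,N_{M-1}$ of $\lceil\sqrt n\,\rceil$ indices, the last possibly shorter. Then $M\le2\sqrt n$, and the corresponding partition $\cP$ of $[0,T]$ has mesh at most $\delta=2Tn^{-1/2}$. From now on, constants are independent of $n$, $q_0$, $\s u$ and $\ba$.

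For $\s y=(y_j)\in\R^{DM}$, consider the perturbed block system
\[
 x_0=q_0,\qquad x_{j+1}=x_j+f_j+y_j,\qquad f_j=h\sum_{i\in N_j}\wh f(x_j,u_i),
\]
with cost
\[
 \wt J(\s u,\s y)=\wh\ell(x_M)+h\sum_j\sum_{i\in N_j}\wh L(x_j,u_i).
\]
Write $\wt J(\s u)=\wt J(\s u,0)$. The block system with $\s y=0$ and the original system are both first-order approximations of $\dot q=f(q,u(t))$, where $u(t)=u_i$ on $[ih,(i+1)h)$. Gronwall's inequality therefore gives constants $C$ and $\kappa$ with
\begin{equation}\label{eq:gronwall}
 |J_n(\s u)-\wt J(\s u)|\le C\delta,\qquad|\wt J(\s u,\s y)-\wt J(\s u)|\le\kappa\sum_j|y_j|.
\end{equation}

Let $C_0$ be a common admissibility constant for the $H(\cdot,\cdot,u)$ and the $H_\alpha$. Fix $R\ge\kappa+T\sup|\wh f|$ large enough for Lemma \ref{lem:formula} and \eqref{eq:R}. Put $\wh H(x,\xi,u)=\langle\rho(\xi),\wh f(x,u)\rangle+\wh L(x,u)$, and define on $E\times U^n$
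\begin{equation}\label{eq:G}
 G(\bxi,\s v,\s u)=\wh\ell(x_M)-\sum_j\langle\xi_j,v_j\rangle+h\sum_j\sum_{i\in N_j}\wh H(x_j,\xi_j,u_i),\qquad x_j=q_0+\sum_{l<j}v_l.
\end{equation}

\begin{lemma}\label{lem:penalty}
For every nonzero $\gamma\in\Hm_*(U^n)$ we have $c(\gamma,G)=c(\gamma,\wt J)$.
\end{lemma}

\begin{proof}
Given $(\bxi,\s u)$, put $y_j=\xi_j-\rho(\xi_j)$ and define $v_j=f_j+y_j$ recursively. The vector $y_j$ is a nonnegative multiple of $\xi_j$, and it vanishes unless $|\xi_j|>R$. So $\langle y_j,\xi_j\pm f_j\rangle\ge\kappa|y_j|$, and \eqref{eq:gronwall} gives
\[
 G(\bxi,\s v,\s u)=\wt J(\s u,\s y)-\sum_j\langle y_j,\xi_j+f_j\rangle\le\wt J(\s u).
\]
The difference $\s v-\bxi$ is bounded, and $\{\s v=\bxi\}$ is a maximal negative subspace for $B$. Let $\bxi$ run over a large ball and $\s u$ over a cycle in the class $\gamma$. The resulting relative cycle represents $\beta\times\gamma$, by the straight-line homotopy from $\s v$ to $\bxi$. Hence $c(\gamma,G)\le c(\gamma,\wt J)$.

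With $v_j=f_j-y_j$ instead, $\s v+\bxi$ is bounded and
\[
 G(\bxi,\s v,\s u)=\wt J(\s u,-\s y)+\sum_j\langle y_j,\xi_j-f_j\rangle\ge\wt J(\s u).
\]
Hence $c(\gamma',-G)\le c(\gamma',-\wt J)$ for every $\gamma'$. By (M2), $c(\gamma,G)\ge c(\gamma,\wt J)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:decouple} to \eqref{eq:G}, with $g_i=h\wh H(x_j,\xi_j,u_i)$ for $i\in N_j$. We have
\[
 \wh H(x,\xi,\cdot)=\chi(x)H(\pi x,P_{\pi x}\rho(\xi),\cdot),\qquad\chi\ge0.
\]
By (M1) and the saddle condition, both $c(\alpha_i,\wh H(x,\xi,\cdot))$ and $-c(\alpha_i',-\wh H(x,\xi,\cdot))$ equal $\wh H_{\alpha_i}(x,\xi)$. So both parts of the lemma apply, and $\ol G=A_\cP[K_{\ba}]$. The error is
\[
 \omega\dim E\le2h\sup|\wh H|\cdot2DM\le Cn^{-1/2}.
\]
By Lemma \ref{lem:formula}, $|c(\ol G)-V[K_{\ba}](q_0)|\le C\delta$. By Lemma \ref{lem:penalty}, \eqref{eq:gronwall} and (M1), $|c(\gamma,G)-c(\gamma,J_n)|\le C\delta$ for every $\gamma$. These estimates give the upper bound in \eqref{eq:main} and the lower bound for every $\gamma$ with $\gamma\cdot\ba'=1$, which includes $\gamma=\ba$.
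\end{proof}

\section{A Minimax Principle for Approximate Critical Points}\label{sec:principle}

By \eqref{eq:gradient}, each $u_i$ in a critical control is nearly a critical point of $H(q_i,p_i,\cdot)$. This does not tell us at which critical level $u_i$ lies. The next theorem shows that the level can be prescribed.

\begin{theorem}\label{thm:principle}
Under the standing assumptions there is a constant $C$ with the following property. For all $n$, all $q_0$ and all saddle classes $\alpha_0,\dots,\alpha_{n-1}$, there is a $Cn^{-1/4}$-critical control $\s u$ whose states and costates satisfy
\begin{align}
 \big|J_n(\s u)-V[K_{\ba}](q_0)\big|&\le Cn^{-1/4},\label{eq:p1}\\
 \max_i|d_uH(q_i,p_i,u_i)|&\le Cn^{-1/4},\label{eq:p2}\\
 h\sum_{i=0}^{n-1}\big|H(q_i,p_i,u_i)-H_{\alpha_i}(q_i,p_i)\big|&\le Cn^{-1/4}.\label{eq:p3}
\end{align}
\end{theorem}

\begin{proof}
By enlarging $C$ we may assume that $n$ is large. Put $\ve=n^{-1/4}$ and $V=V[K_{\ba}](q_0)$. The plan is to penalize the defect in \eqref{eq:p3} in a way that leaves the limiting Hamiltonian unchanged.

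Let $\Psi_i=|\wh H-\wh H_{\alpha_i}|$. For fixed $(x,\xi)$, the function $\wh H+\ve\Psi_i$ on $U$ is the composition of $\wh H$ with the increasing map $r\mapsto r+\ve|r-\wh H_{\alpha_i}|$, which fixes $\wh H_{\alpha_i}$. By (M1),
\begin{equation}\label{eq:unchanged}
 c(\alpha_i,\wh H+\ve\Psi_i)=\wh H_{\alpha_i}=-c(\alpha_i',-\wh H-\ve\Psi_i).
\end{equation}
The $\Psi_i$ are bounded and Lipschitz, uniformly in $i$. Choose smooth $\psi_i$ with $|\psi_i-\Psi_i|\le h$ and $|d\psi_i|\le C$, and put
\[
 G_s=G+s\ve h\sum_j\sum_{i\in N_j}\psi_i(x_j,\xi_j,u_i).
\]
By \eqref{eq:unchanged}, (M1) and Lemmas \ref{lem:decouple} and \ref{lem:formula}, both $c(\ba,G_0)$ and $c(\ba,G_1)$ lie within $C\ve^2$ of $V$. Lemma \ref{lem:mean} provides $s$ and a critical point $(\bxi,\s v,\s u)$ of $G_s$ at which $|G_s-V|\le C\ve^2$ and $\partial_sG_s\le C\ve^2$. The second inequality gives
\begin{equation}\label{eq:defect}
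 h\sum_j\sum_{i\in N_j}\Psi_i(x_j,\xi_j,u_i)\le C\ve.
\end{equation}

Differentiating $G_s$ in $\xi_j$, $v_j$ and $u_i$, we find
\begin{align}
 x_{j+1}-x_j&=h\sum_{i\in N_j}\big(\partial_\xi\wh H(x_j,\xi_j,u_i)+O(\ve)\big),\label{eq:c1}\\
 \xi_j&=d\wh\ell(x_M)+h\sum_{l>j}\sum_{i\in N_l}\big(\partial_x\wh H(x_l,\xi_l,u_i)+O(\ve)\big),\label{eq:c2}\\
 d_u\wh H(x_j,\xi_j,u_i)&=O(\ve)\qquad(i\in N_j).\label{eq:c3}
\end{align}
Since $|\partial_x\wh H|\le C_0(1+|\xi|)$, equation \eqref{eq:c2}, the discrete Gronwall inequality and \eqref{eq:R} give $|\xi_j|<R$ for large $n$. The truncation $\rho$ is therefore inactive. Equations \eqref{eq:c1} and \eqref{eq:c2} then form a first-order scheme, of mesh at most $\delta$ and total defect $O(\ve)$, for
\[
 \dot x=\wh f(x,u(t)),\quad x(0)=q_0;\qquad\dot\xi=-D_x\wh f(x,u(t))^*\xi-d_x\wh L(x,u(t)),\quad\xi(T)=d\wh\ell(x(T)).
\]
The equation for $x$ does not involve $\xi$. So we may apply Gronwall's inequality forward for $x$ and then backward for $\xi$, and $(x_j,\xi_j)$ is within $O(\ve)$ of the exact solution throughout $I_j$.

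As in Step 2 of Lemma \ref{lem:formula}, the exact solution has $x(t)\in Q$, and $(x(t),P_{x(t)}\xi(t))$ is the continuous-time state and costate on $Q$ for the control $u(t)$. The discrete pair $(q_i,p_i)$ is within $O(h)$ of its value at $t=ih$. Hence
\[
 |x_j-q_i|+|P_{q_i}\xi_j-p_i|\le C\ve\qquad(i\in N_j).
\]
The functions $\wh H$, $d_u\wh H$ and $\wh H_{\alpha_i}$ are Lipschitz. Their values at $(q_i,\xi_j)$ are those of $H$, $d_uH$ and $H_{\alpha_i}$ at $(q_i,P_{q_i}\xi_j)$. So \eqref{eq:c3} gives \eqref{eq:p2}, and \eqref{eq:defect} gives \eqref{eq:p3}. By \eqref{eq:gradient} and \eqref{eq:p2}, $\s u$ is $C\ve$-critical.

Finally, \eqref{eq:c1} gives $\sum_j|v_j-f_j|\le C\ve$. By \eqref{eq:G} and \eqref{eq:gronwall}, the value of $G_s$ at our critical point is $J_n(\s u)+O(\ve)$. This proves \eqref{eq:p1}.
\end{proof}

\begin{corollary}\label{cor:relaxed}
Let $\alpha$ be a saddle class. There are a measurable family $(\mu_t)$ of probability measures on $U$ and a Lipschitz curve $(q(t),p(t))$ in $T^*Q$ such that:
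\begin{enumerate}[(i)]
\item $\dot q=\int\partial_pH\,d\mu_t$ and $\dot p=-\int\partial_qH\,d\mu_t$, with $q(0)=q_0$ and $p(T)=d\ell(q(T))$;
\item for almost every $t$, the measure $\mu_t$ is supported on critical points $u$ of $H(q(t),p(t),\cdot)$ with $H(q(t),p(t),u)=H_\alpha(q(t),p(t))$;
\item $\ell(q(T))+\int_0^T\!\int L(q(t),u)\,d\mu_t(u)\,dt=V[H_\alpha](q_0)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:principle} with all $\alpha_i=\alpha$. Along a subsequence, the measures $dt\,\delta_{u(t)}$ converge weakly to some $dt\,\mu_t$, and the interpolated states and costates converge uniformly, by the Arzel\`a--Ascoli theorem. Passing to the limit in the state and costate equations gives (i), and \eqref{eq:p1} gives (iii). By \eqref{eq:p2} and \eqref{eq:p3}, the continuous function $|d_uH|+|H-H_\alpha|$ has integral zero against $dt\,\mu_t$ along the limit curve. This is (ii).
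\end{proof}

For connected $U$ and $\alpha=\pt$, conditions (i) and (ii) are those of Pontryagin's principle for the relaxed problem.

\section{Applications}\label{sec:applications}

\subsection{Counting Critical Controls}

Suppose that $\dim\Hm_k(U)\le1$ for every $k$. Let $e_1,\dots,e_r$ be the nonzero classes, of degrees $d_1,\dots,d_r$. The \emph{homological spectrum} of $J_n$ consists of the pairs $(a,k)$ such that the dimension of
\[
 \mathcal I_{a,k}=\operatorname{Im}\big(\Hm_k(\{J_n\le a\})\to\Hm_k(U^n)\big)
\]
jumps at $a$, counted with the size of the jump. There are $r^n$ such pairs. For $O\subset\R^2$, let $\mathcal N_n(O)$ be the number of them with $(a,k/n)\in O$. If $J_n$ is a Morse function, then at least $\mathcal N_n(O)$ critical controls $\s u$ satisfy $(J_n(\s u),\operatorname{index}(\s u)/n)\in O$.

Let $\Theta$ be the set of measurable maps $\theta$ from $[0,T]$ to the probability vectors in $\R^r$. For $\theta\in\Theta$ put
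\[
 \mathcal V(\theta)=V\Big[\sum_b\theta_b(t)H_{e_b}\Big](q_0),\qquad
 \mathcal D(\theta)=\frac1T\int_0^T\sum_b\theta_bd_b\,dt,\qquad
 \mathcal E(\theta)=-\frac1T\int_0^T\sum_b\theta_b\log\theta_b\,dt.
\]
Let $\Sigma(O)=\sup\{\mathcal E(\theta):(\mathcal V(\theta),\mathcal D(\theta))\in O\}$, with $\sup\emptyset=-\infty$.

\begin{theorem}\label{thm:count}
Suppose that the standing assumptions hold and that all mod $2$ Betti numbers of $U$ are at most one. Then for every $O\subset\R^2$,
\[
 \Sigma(\operatorname{int}O)\le\liminf_{n\to\infty}\frac{\log\mathcal N_n(O)}n\le\limsup_{n\to\infty}\frac{\log\mathcal N_n(O)}n\le\Sigma(\ol O).
\]
\end{theorem}

\begin{proof}
A word $\s b\in\{1,\dots,r\}^n$ determines a class $e_{\s b}=e_{b_0}\times\dots\times e_{b_{n-1}}$. It also determines a step function $\theta^{\s b}\in\Theta$, equal to the $b_i$th unit vector on $[ih,(i+1)h)$. The $e_{\s b}$ form a basis of $\Hm_*(U^n)$, the $e'_{\s b}$ form the dual basis, and $\deg e_{\s b}=n\mathcal D(\theta^{\s b})$. With $\eta=Cn^{-1/2}$, the two assertions of Theorem \ref{thm:main} give
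\[
 \operatorname{span}\{e_{\s b}:\mathcal V(\theta^{\s b})<a-\eta\}\subset\mathcal I_{a,k}\subset\operatorname{span}\{e_{\s b}:\mathcal V(\theta^{\s b})\le a+\eta\},
\]
where $\s b$ ranges over the words of degree $k$. Sorting in each degree, we can therefore label the spectrum by words so that the pair labelled $\s b$ satisfies $k/n=\mathcal D(\theta^{\s b})$ and $|a-\mathcal V(\theta^{\s b})|\le\eta$.

Give $\Theta$ the topology of uniform convergence of the primitives $\int_0^t\theta$. The function $\mathcal D$ is continuous. So is $\mathcal V$, because by Lemma \ref{lem:formula} and (M1) it is a uniform limit of Lipschitz functions of the finitely many integrals $\int_{I_j}\theta\,dt$.

For a uniformly random word, Mogulskii's theorem \cite[Theorem 5.1.2]{dembo-zeitouni} states that $\theta^{\s b}$ satisfies a large deviation principle in this topology, with speed $n$ and good rate function $\log r-\mathcal E$. By the contraction principle, $(\mathcal V(\theta^{\s b}),\mathcal D(\theta^{\s b}))$ satisfies the corresponding principle in $\R^2$. A perturbation bounded by $\eta\to0$ does not affect it \cite[Section 4.2]{dembo-zeitouni}. Multiplying the probabilities by $r^n$ gives the theorem.
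\end{proof}

\subsection{Open-Loop Games and Arbitrary Hamiltonians}

Let $U=U_1\times U_2$ with connected factors, and take $\alpha=\pt\times[U_2]$ and $\alpha'=[U_1]\times\pt$. For every continuous $\varphi$ on $U$, the product cycles and (M2) give
\[
 \max_{U_2}\min_{U_1}\varphi\le-c(\alpha',-\varphi)\le c(\alpha,\varphi)\le\min_{U_1}\max_{U_2}\varphi.
\]
Thus Isaacs' condition for $H$ makes $\alpha$ a saddle class. The same inequalities on $U_1^n\times U_2^n$ place $c(\alpha\times\dots\times\alpha,J_n)$ between the lower and upper open-loop values of the discrete game. Under Isaacs' condition, the closed-loop value is the viscosity solution for $H_\alpha$ \cite{evans-souganidis}, whereas this open-loop critical value tends to the variational solution.

The saddle condition does not require Isaacs' condition. This lets us use the max--min representation of Evans and Souganidis \cite{evans-souganidis} to prove a converse to Theorem \ref{thm:main}.

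\begin{theorem}\label{thm:converse}
Let $K$ be a smooth, autonomous, admissible Hamiltonian on $T^*Q$, and let $\ell$ be smooth. There are smooth $f$ and $L$, with control manifold $U=\mathbb S^D\times\mathbb S^D$, such that $\alpha=\pt\times[\mathbb S^D]$ is a saddle class and $V[H_\alpha]=V[K]$. Consequently, for every discretization $F$ as in the standing assumptions, $c(\alpha\times\dots\times\alpha,J_n)=V[K](q_0)+O(n^{-1/2})$.
\end{theorem}

\begin{proof}
Let $C_0$ be an admissibility constant for $K$. Choose $R_*$ so that all characteristics of $(K,\ell)$ lie in $\{|p|<R_*-1\}$. For unit vectors $a,b\in\R^{D+1}$, let $\ol a$ be the projection of $a$ to $\R^D$, and let $\ol b$ be $R_*$ times the projection of $b$. Put
\[
 f(q,a,b)=C_0P_q\ol a,\qquad L(q,a,b)=K(q,P_q\ol b)-C_0\langle\ol a,\ol b\rangle.
\]
Then $H=K(q,P_q\ol b)+C_0\langle\ol a,p-\ol b\rangle$. Define
\[
 K_*(q,p)=\max_b\big(K(q,P_q\ol b)-C_0|p-\ol b|\big).
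\]

Fix $(q,p)$ and a maximizer $b_*$. On the cycle $\mathbb S^D\times\{b_*\}$, which represents $\alpha'=[\mathbb S^D]\times\pt$, we have $H\ge K_*$. For $\ve>0$, the map
\[
 b\mapsto a(b)=\frac{(\ol b-p,\ve)}{\sqrt{|\ol b-p|^2+\ve^2}}
\]
takes values in a hemisphere. So its graph represents $\alpha$, and on this graph $H\le K_*+C_0\ve$. Letting $\ve\to0$ and using (M2), we obtain
\[
 c(\alpha,H)\le K_*\le-c(\alpha',-H)\le c(\alpha,H).
\]
Thus $\alpha$ is a saddle class and $H_\alpha=K_*$.

Since $K$ is $C_0$-Lipschitz in $p$, we have $K_*=K$ for $|p|\le R_*$. Approximate $K_*$ by $K$ plus mollifications of $K_*-K$. These smooth Hamiltonians eventually agree with $K$ for $|p|\le R_*-1$, and then they have the same characteristics and actions as $K$. Hence $V[K_*]=V[K]$.
\end{proof}

\subsection{Discussion}

We close with two examples. In both, $Q=\R/2\pi\Z$, $F=q+hf$, $L=0$, $\ell=\cos$, $q_0=0$ and $T=1$.

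The first shows that the limit can differ from the viscosity solution. Let $U=\R/2\pi\Z$ and $f=\cos u$. For even $n$, take $\alpha_i=[U]$ when $i<n/2$ and $\alpha_i=\pt$ otherwise. Then $K_{\ba}$ equals $|p|$ on the first half of the time interval and $-|p|$ on the second. The map $u\mapsto\pi-|u|$, for $|u|\le\pi$, is null-homotopic on the circle and reverses the sign of the cosine. So the cycle $\{u_{i+n/2}=\pi-|u_i|\}$ represents $\ba$, and the cycle $\{u_i=\pi-|u_{i+n/2}|\}$ represents $\ba'$. Since $J_n=1$ on both, $c(\ba,J_n)=1$, and hence $V[K_{\ba}](0)=1$. The viscosity solution at the same point is
\[
 \max_{|x|\le1/2}\ \min_{|y-x|\le1/2}\cos y=\cos\tfrac12.
\]

The second shows that Theorem \ref{thm:main} fails for general classes. Let $U=\{\pm1\}\times\R/2\pi\Z$ and $f(\sigma,u)=\sigma+\cos u$. Let $\alpha$ be the sum of the point classes of the two components. Then $H_\alpha=\max_\sigma(\sigma p-|p|)=0$, so $V[H_\alpha](0)=1$. However,
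\[
 c(\alpha\times\dots\times\alpha,J_n)=\max_{(\sigma_i)}\ \min_{(u_i)}\ \cos\Big(h\sum_i(\sigma_i+\cos u_i)\Big)\le\cos1.
\]

Some questions remain open. We have not identified the limit for classes that are not saddle classes, and we do not claim that the exponents $1/2$ and $1/4$ are optimal. The value $c(\ba,J_n)$ is attained by an exactly critical control, but we have proved \eqref{eq:p3} only for approximately critical ones. Finally, endpoint and state constraints, which are treated for minimizers in \cite{kipka-gupta}, are not covered here.

\end{document}
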